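# On the Movement Needed for Optimal Regret in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner often pays for the distance that its decisions travel. Against adversarial convex losses on the unit ball, the optimal regret $O(\sqrt T)$ requires movement of order $\sqrt T$. We determine how much movement it requires when the losses are i.i.d. With gradient feedback, a budget of $(\frac12+\epsilon)\sqrt{\ln T}$ is enough and a budget of $(\frac12-\epsilon)\sqrt{\ln T}$ is not. Below this threshold, the minimax regret with budget $s$ is $Te^{-2s^2}$, up to factors polynomial in $1+s$. The upper bound is attained by SGD with *increasing momentum*, while any constant momentum needs movement $\Omega(\sqrt T)$. We also show that an unknown horizon raises the required movement to $\Theta(\ln T)$, and that with full information the regret exponent is a step function of the budget, with jumps at $s=1,\sqrt2,\sqrt3,\dots$

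## 1 Introduction

Changing a decision costs something when the decision is a portfolio, an allocation of servers, or a deployed model. A standard way to account for this is to give the learner a budget $s$ on its movement $\sum_t\|x_t-x_{t-1}\|$. For adversarial convex Lipschitz losses, Wang et al. (2021) proved that the minimax regret is $\Theta(\sqrt T+T/s)$ for $s\ge1$.

To our knowledge, the stochastic case has remained open. The target does not move there, so the only obvious lower bound is a constant. Yet Stochastic Gradient Descent (SGD) can travel a distance of order $\sqrt T$.

Our starting point is the work of Li, Liu and Orabona (2021) on SGD with momentum (SGDM), whose projected form is
$$
m_t=\beta_tm_{t-1}+(1-\beta_t)g_t,\qquad x_{t+1}=\Pi(x_t-\eta_tm_t),\qquad m_0=0. \tag{1}
$$
They show that constant momentum loses a logarithm in the last iterate, and they remove the loss with an increasing momentum obtained by primal averaging. They do not consider movement. However, their iterates are all nearly optimal, and each is a running average. The first property gives low regret, and the second gives steps of length $O(1/t)$. So, movement $O(\ln T)$ is enough. This is the best bound we can extract from earlier work with gradient feedback.

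We begin with two negative results. With constant momentum, the stochastic problem is as hard as the adversarial one. Moreover, every method with gradient feedback has regret at least about $Te^{-2s^2}$, even without noise.

We then match the second bound, including the constant in the exponent. The analysis compares the method both with the minimizer and with its own current iterate, and this bounds $\sum_t t\|x_t-x_{t-1}\|^2$ by a constant. The budget is respected on every run, and the regret is optimal as soon as $s\ge(\frac12+\epsilon)\sqrt{\ln T}$. Finally, we treat an unknown horizon and full information.

Sections 2 and 3 cover earlier work and the setting. Section 4 proves the lower bounds, Section 5 gives the algorithm and its guarantees, and Section 6 states what is left open.

## 2 Related Work

**Movement and switching budgets.** Wang et al. (2021) study a distance budget against an adversary, and Patel (2026) does so for dynamic regret. Chen et al. (2020) and Sherman and Koren (2021) limit the number of switches instead. The latter also show that $O(\ln T)$ switches give nearly optimal regret for i.i.d. losses with full information. The time grid and the exponents in our Theorem 4 are those of batched bandits (Perchet et al., 2016), and Simchi-Levi and Xu (2019) found phase transitions for bandits with switching constraints. The new point in Theorem 4 is that a distance $s$ is worth $\lfloor s^2\rfloor$ switches.

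**Path length.** Gupta et al. (2021) bound the path length of gradient descent and gradient flow. On quadratics with condition number $\kappa$, they obtain the order $\sqrt{\ln\kappa}$ in high dimension. Their lower bounds concern those particular dynamics, while ours holds for all algorithms with gradient feedback. It uses the technique of hiding random orthogonal directions in a maximum of affine functions (Nemirovski, 1994; Woodworth and Srebro, 2017).

**Increasing momentum.** Primal averaging is due to Nesterov and Shikhman (2015), and it was extended by Tao et al. (2018) and Cutkosky (2019). Defazio (2020) identified it with momentum. Our potential extends that of Sebbouh et al. (2021), with a moving comparator in the spirit of Zamani and Glineur (2023). Chambolle and Dossal (2015) bound $\sum_tt\|x_t-x_{t-1}\|^2$ for deterministic accelerated proximal gradient methods.

**Table 1.** Regret with movement budget $s\ge 1$.

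| Losses | Feedback | Knows $T$ | Result | Reference |
|---|---|---|---|---|
| Adversarial | Either | Yes | $\Theta(\sqrt T+T/s)$ | Wang et al. (2021) |
| I.i.d. | Gradient | No | $O(\sqrt T)$ with $s=O(\ln T)$ | Implicit in Cutkosky (2019), Li et al. (2021) |
| I.i.d. | Gradient | Yes | Between the orders $\sqrt T+Te^{-(2\pm\epsilon)s^2}$ | Theorem 1, Corollary 1 |
| I.i.d. | Either | No | $O(\sqrt T)$ needs $s=\Omega(\ln T)$ | Theorem 3 |
| I.i.d. | Full | Yes | $\tilde\Theta(T^{1/(2-2^{-J})})$ for $J<s^2<J+1$ | Theorem 4 |

## 3 Problem Set-up

**Notation.** Norms are Euclidean, $\Pi$ is the projection onto the domain, and $x_{t,i}$ is coordinate $i$ of $x_t$. The letter $C$ denotes an absolute constant that may change between occurrences.

**Setting.** The domain $\mathcal X$ is a closed convex subset of the unit ball of $\mathbb R^d$, and it contains $x_1=0$. The losses $\ell_t:\mathbb R^d\to\mathbb R$ are i.i.d., convex and 1-Lipschitz. Let $f=\mathbb E\ell_t$, let $x^\star$ minimize $f$ on $\mathcal X$, and let $f^\star=f(x^\star)$. In round $t$, a possibly randomized learner plays $x_t\in\mathcal X$ and receives one of two kinds of feedback.

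- **(H1)** Gradient feedback: $\ell_t(x_t)$ and some $g_t\in\partial\ell_t(x_t)$.
- **(H2)** Full information: the function $\ell_t$.

The regret and the movement are
$$
\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(f(x_t)-f^\star\big),\qquad M_T=\sum_{t=2}^T\|x_t-x_{t-1}\|.
$$
An algorithm has *budget* $s$ if $M_T\le s$ on every run of every instance. We write $V^{\rm grad}_T(s)$ and $V^{\rm full}_T(s)$ for the minimax regret with budget $s$ under (H1) and (H2). The worst case is over the dimension, the domain and the distribution. Both are $\Omega(\sqrt T)$ for every $s$, by the classical lower bound. For radius $R$ and Lipschitz constant $G$, movement scales by $R$ and regret by $GR$.

## 4 Lower Bounds

We first check that tuning the stepsizes of SGD, or of SGDM with constant momentum, cannot beat the adversarial rate.

**Proposition 1.** *Let $s\ge1$ and $\beta_t=\beta\in[0,1)$. If (1) has budget $s$, with any nonnegative and possibly adaptive stepsizes, then $\mathrm{Reg}_T\ge(1-\beta)T/(16s)$ on some instance.*

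*Proof.* Take the unit ball with coordinates $0,\dots,T^2$, and set $\epsilon=(1-\beta)/(4s)$. The losses are linear, with $g_t=-\epsilon e_0+\frac12b_te_{I_t}$, where $b_t$ is a uniform sign and $I_t$ is independent and uniform in $\{1,\dots,T^2\}$. Then $f(x_t)-f^\star=\epsilon(1-x_{t,0})$.

Write $x_{t+1}=c_t(x_t-\eta_tm_t)$ with $c_t\in(0,1]$. With probability at least $1/2$, the indices $I_t$ are distinct. On this event, coordinate $I_t$ shows that $\|x_{t+1}-x_t\|\ge c_t\eta_t(1-\beta)/2$. Also, $0\le x_{t+1,0}\le x_{t,0}+c_t\eta_t\epsilon$. Hence $x_{t,0}\le2\epsilon s/(1-\beta)=1/2$ for all $t$, and $\mathrm{Reg}_T\ge\epsilon T/4$. ∎

We now consider arbitrary algorithms. Given $s\ge0$, set
$$
a=1+s^2,\quad n=\lceil2a^{3/2}\rceil,\quad \kappa=\frac an,\quad r=\frac{1-\kappa}{1+\kappa},\quad \delta=\frac1{\sqrt n},\quad\gamma=\frac1{16a}.
$$
Let $\mathcal X$ be the unit ball in dimension $d=n+1+\lceil(n^2s/(\gamma\delta))^2\rceil$. Draw uniformly random orthonormal vectors $v_1,\dots,v_n$, and define
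$$
f_j(x)=\max_{i\le j}\ r^{i-1}\big(\delta-\langle v_i,x\rangle\big),\qquad f=f_n. \tag{2}
$$
These functions are convex and 1-Lipschitz, and $f^\star\le f(\delta\sum_iv_i)=0$. Every loss equals $f$, and the oracle returns the gradient of the active piece with the smallest index.

**Theorem 1.** *Assume (H1). On the function (2), any algorithm with budget $s$ satisfies, with probability at least $1/2$,*
$$
\min_{t\le T}f(x_t)-f^\star\ge\frac{e^{-2s^2}}{17(1+s^2)^{3/4}}.
$$
*Consequently, $V_T^{\rm grad}(s)\ge Te^{-2s^2}/\big(34(1+s^2)^{3/4}\big)$.*

The instance has no noise and does not depend on $T$, so more queries do not help. Its dimension is polynomial in $1+s$, hence polylogarithmic in $T$ in the range of interest.

*Proof.* For $1\le j<n$, let $x_t^{(j)}$ be the run of the algorithm on $f_j$ with the same random seed. Let $\mathcal G$ be the event that
$$
|\langle v_i,x_t^{(j)}\rangle|\le\gamma\delta\qquad\text{for all } j<i\le n \text{ and } t\le T.
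$$
The run on $f_j$ is determined by the seed and $v_1,\dots,v_j$. Given these, $v_i$ is uniform on the unit sphere of a subspace of dimension $d-j$. Therefore,
$$
\mathbb E\max_t|\langle v_i,x^{(j)}_t\rangle|\le\mathbb E\sum_t|\langle v_i,x^{(j)}_t-x^{(j)}_{t-1}\rangle|\le\frac s{\sqrt{d-n}}.
$$
Markov's inequality and a union bound over at most $n^2/2$ pairs give $\Pr(\mathcal G)\ge1/2$. We use two lemmas.

**Lemma 1.** *Suppose that $\mathcal G$ holds and $f(x_t)\le r^n\delta$ for some $t\le T$. Then the run on $f$ visits, in order, points $y_0=0,y_1,\dots,y_n$ such that, for $1\le i\le j\le n$,*
$$
\langle v_i,y_{i-1}\rangle\le\gamma\delta,\qquad\langle v_i,y_j\rangle\ge\delta(1-r^{j-i+1})-\gamma\delta. \tag{3}
$$

*Proof.* Let $t_j$ be the first round with $f_j(x_t)\le(1+\gamma)r^j\delta$, and let $y_j=x_{t_j}$. Since $f_j\le f_{j+1}$ and the thresholds decrease, $t_1\le\dots\le t_n\le T$. The definition of $t_j$ gives the second inequality.

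On $\mathcal G$, every piece of index $i>j$ is at most $(1+\gamma)r^j\delta$ along the run on $f_j$. So, while $f_j$ exceeds this threshold, the oracles of $f$ and $f_j$ give the same answers. The two runs therefore agree up to and including round $t_j$. The first inequality now follows from $\mathcal G$, and it is trivial for $i=1$. ∎

**Lemma 2.** *Any points satisfying (3) have $\sum_{j=1}^n\|y_j-y_{j-1}\|>s$.*

*Proof.* The vectors $w_j=\sqrt{1-r^2}\sum_{i\le j}r^{j-i}v_i$ have norm at most one. Hence,
$$
\sum_j\|y_j-y_{j-1}\|\ge\sum_j\langle w_j,y_j-y_{j-1}\rangle=\sqrt{1-r^2}\sum_{i=1}^nS_i,
$$
where $S_i=\sum_{j=i}^nr^{j-i}\langle v_i,y_j-y_{j-1}\rangle$. Summation by parts gives
$$
S_i=-\langle v_i,y_{i-1}\rangle+\sum_{j=i}^{n-1}(1-r)r^{j-i}\langle v_i,y_j\rangle+r^{n-i}\langle v_i,y_n\rangle.
$$
The positive coefficients sum to one. Substituting (3) and undoing the summation by parts, we get
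$$
S_i\ge\delta(1-r)\sum_{l=0}^{n-i}r^{2l}-2\gamma\delta\ge\frac{\delta}{1+r}\big(1-r^{2(n-i+1)}-4\gamma\big).
$$
Now $\sum_{l\ge1}r^{2l}\le1/(4\kappa)$ and $\sqrt{1-r^2}/(1+r)=\sqrt\kappa$. So, the length is at least
$$
\sqrt{n\kappa}\Big(1-\frac1{4n\kappa}-4\gamma\Big)=\sqrt a-\frac1{2\sqrt a}>\sqrt{a-1}=s. \qquad∎
$$

By the two lemmas, on $\mathcal G$ we have $f(x_t)-f^\star>r^n\delta$ for all $t\le T$. Since $\kappa\le1/(2\sqrt a)\le 1/2$,
$$
n\ln(1/r)\le n(2\kappa+\kappa^3)\le2s^2+9/4.
$$
Together with $n\le3a^{3/2}$, this gives the first claim. Averaging over $v_1,\dots,v_n$ gives the second. ∎

## 5 SGDM with Increasing Momentum

Algorithm 1 applies primal averaging to projected SGD, with two changes to the usual parameters. The averaging favors recent points, which gives the sharp constant. The stepsizes have order $(Nt)^{-1/4}$ instead of $t^{-1/2}$, which keeps the total injected noise bounded.

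> **Algorithm 1. SGDM with a movement budget**
>
> **Input:** $q\in(0,\frac1{10}]$, an integer $1\le N\le T$, a budget $s$.
>
> Set $k=\frac3{4q}$, $\eta_1=qN^{-1/4}$ and $z_1=x_1=0$. For $t=1,\dots,N$:
> 1. Play $x_t$ and receive $g_t$.
> 2. Set $z_{t+1}=\Pi(z_t-\eta_tg_t)$ and $x_{t+1}=\dfrac{t\,x_t+k\,z_{t+1}}{t+k}$.
> 3. Set $\eta_{t+1}=(1-\frac1{4t})\eta_t$.
> 4. If $t=N$ or $M_{t+1}>s$, stop and play $x_t$ in all remaining rounds.

When the projection is inactive, step 2 is the heavy-ball update
$$
x_{t+1}=x_t+\frac{t-1}{t+k}(x_t-x_{t-1})-\frac{k\eta_t}{t+k}g_t,
$$
whose momentum increases to one.

### 5.1 Regret with a Movement Budget

**Theorem 2.** *Assume (H1), and let $s\ge2q+\frac{1+3q}2\sqrt{\ln N}$. Algorithm 1 has budget $s$, and the points it plays satisfy*
$$
\mathbb Ef(x_T)-f^\star\le\frac{C}{q^4\sqrt N},\qquad \mathrm{Reg}_T\le\frac{CT}{q^4\sqrt N}.
$$

Taking $N$ as large as the budget allows gives the whole trade-off.

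**Corollary 1.** *For all $s\ge0$ and $q\in(0,\frac1{10}]$,*
$$
V_T^{\rm grad}(s)\le Cq^{-4}\big(\sqrt T+Te^{-(2-20q)s^2}\big).
$$
*In particular, for $s\le\frac12\sqrt{\ln T}$,*
$$
\frac{Te^{-2s^2}}{34(1+s^2)^{3/4}}\le V_T^{\rm grad}(s)\le C(1+s^2)^4\,Te^{-2s^2}.
$$

**Corollary 2.** *For $\epsilon\in(0,\frac12]$,*
$$
V_T^{\rm grad}\big((\tfrac12+\epsilon)\sqrt{\ln T}\big)\le C\epsilon^{-4}\sqrt T,\qquad
V_T^{\rm grad}\big((\tfrac12-\epsilon)\sqrt{\ln T}\big)\ge\frac{T^{1/2+\epsilon}}{34(1+\ln T)^{3/4}}.
$$

Theorems 1 and 2 also apply when only the final point matters. In the worst case, the shortest path along which a first-order method reaches expected error $\varepsilon$ has length $(1+o(1))\sqrt{\frac12\ln(1/\varepsilon)}$. For small $\varepsilon$, any fixed factor above this length is attainable with the optimal $O(\varepsilon^{-2})$ stochastic gradients.

### 5.2 Unknown Horizon and Full Information

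Algorithm 1 needs the horizon. Without it, we can use the Follow-the-Regularized-Leader (FTRL) version of SGDM from Li et al. (2021), constrained to $\mathcal X$:
$$
w_t=\Pi\Big(-\frac1{\sqrt t}\sum_{i<t}g_i\Big),\qquad x_t=\frac1t\sum_{i\le t}w_i. \tag{4}
$$
Its movement turns out to have the best possible order.

**Theorem 3.** *Method (4) satisfies $\mathrm{Reg}_t\le3\sqrt t$ and $M_t\le2\ln t$ for all $t$. Conversely, let $c\ge1$, and suppose that an algorithm under (H1) or (H2) has $\mathrm{Reg}_t\le c\sqrt t$ for all $t\le T$ on all instances. Then, on a one-dimensional instance,*
$$
\mathbb EM_T\ge\frac{e^{-1152c^2}}{32}\Big\lfloor\frac{\ln T}{\ln(2\Lambda)}\Big\rfloor,\qquad\text{where }\Lambda=\lceil20000c^2\rceil.
$$

With full information and a known horizon, the learner need not visit a point to learn about it. A constant budget then gives sublinear regret.

**Theorem 4.** *Let $J\ge0$ be an integer, let $J<s^2<J+1$, and set $\alpha=1/(2-2^{-J})$. There are constants $c_s,C_s>0$ such that, for all large $T$,*
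$$
c_sT^\alpha\le V_T^{\rm full}(s)\le C_sT^\alpha\sqrt{\ln T}.
$$

Thus, the exponent is $1$ for $s<1$, it is $2/3$ for $1<s<\sqrt2$, it is $4/7$ for $\sqrt2<s<\sqrt3$, and so on.

### 5.3 Proofs

In this subsection, $x_t$ and $z_t$ denote the sequences generated without step 4. Let $\tau\le N$ be the round in which that step would stop them, so the algorithm plays $x_{\min(t,\tau)}$. Define
$$
\Delta_t=f(x_t)-f^\star,\qquad K_t=\sum_{i=2}^ti\,\|x_i-x_{i-1}\|^2.
$$
The inequalities $(1-\frac1t)^{1/4}\le1-\frac1{4t}\le(1+\frac1t)^{-1/4}$ and $\eta_2=\frac34\eta_1$ give
$$
\eta_t\le\eta_1t^{-1/4},\qquad\eta_{t+1}\ge\tfrac34\eta_1t^{-1/4}. \tag{5}
$$

**Lemma 3.** *There is a martingale $W_t$, with $W_0=0$ and $|W_t-W_{t-1}|\le8(Nt)^{-1/4}$, such that for all $t\le N$,*
$$
2\eta_1t^{3/4}\Delta_t+\tfrac83(1-q)K_{t+1}\le1+2q+W_t.
$$

*Proof.* Let $\bar g_t$ be the expectation of $g_t$ given the past, so $\bar g_t\in\partial f(x_t)$. Set $\xi_t=g_t-\bar g_t$ and $h_t=(t-1)\eta_t/k$, and let $x_0=x_1$. The updates give
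$$
h_{t+1}=h_t+q\eta_t,\qquad z_t-x_t=\frac{t-1}k(x_t-x_{t-1}).
$$
By convexity, for any $u\in\mathcal X$,
$$
\eta_t\langle\bar g_t,z_t-u\rangle\ge\eta_t\big(f(x_t)-f(u)\big)+h_t(\Delta_t-\Delta_{t-1}).
$$
Since the projection is nonexpansive,
$$
\|z_{t+1}-u\|^2\le\|z_t-u\|^2-2\eta_t\big(f(x_t)-f(u)\big)-2h_t(\Delta_t-\Delta_{t-1})+\eta_t^2-2\eta_t\langle\xi_t,z_t-u\rangle. \tag{6}
$$
Moreover, $x_{t+1}$ divides the segment from $x_t$ to $z_{t+1}$ in the ratio $k:t$, and $k\ge2$. Hence,
$$
\|z_{t+1}-x_t\|^2-\|z_{t+1}-x_{t+1}\|^2=\frac{2t+k}k\|x_{t+1}-x_t\|^2\ge\frac{8q}3(K_{t+1}-K_t). \tag{7}
$$
Define $u_t=qx^\star+(1-q)x_t$ and
$$
Y_t=q\|z_t-x^\star\|^2+(1-q)\|z_t-x_t\|^2+2h_t\Delta_{t-1}.
$$
Add $q$ times (6) at $u=x^\star$ to $1-q$ times (6) at $u=x_t$, and use (7). This yields
$$
Y_{t+1}+\frac{8q}3(1-q)(K_{t+1}-K_t)\le Y_t+\eta_t^2-2\eta_t\langle\xi_t,z_t-u_t\rangle.
$$
We have $Y_1\le q$. By (5), $\sum_{t\le N}\eta_t^2\le2q^2$ and $Y_{t+1}\ge2h_{t+1}\Delta_t\ge2q\eta_1t^{3/4}\Delta_t$. Summing and dividing by $q$ proves the inequality, with
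$$
W_t=-\frac2q\sum_{i\le t}\eta_i\langle\xi_i,z_i-u_i\rangle.
$$
The points $z_i$ and $u_i$ depend only on the past, so $W_t$ is a martingale. The bound on its increments follows from (5), $\|\xi_i\|\le2$ and $\|z_i-u_i\|\le2$. ∎

**Lemma 4.** *For all $t\le N$, we have $M_t\le2q+\sqrt{\frac23K_t\ln N}$.*

*Proof.* Since $x_i$ lies on the segment from $x_{i-1}$ to $z_i$,
$$
\|x_i-x_{i-1}\|+\|z_i-x_i\|=\|z_i-x_{i-1}\|\le\eta_{i-1}+\|z_{i-1}-x_{i-1}\|.
$$
Summing up to $t_0=\lceil N^{1/3}\rceil$ gives $M_{t_0}\le\frac43\eta_1(t_0-1)^{3/4}\le2q$. For the remaining steps, use the Cauchy–Schwarz inequality and $\sum_{i=t_0+1}^N1/i\le\frac23\ln N$. ∎

*Proof of Theorem 2.* Step 4 enforces the budget. Taking expectations in Lemma 3 gives
$$
\mathbb E\Delta_t\le\frac{N^{1/4}}{q\,t^{3/4}},\qquad t\le N. \tag{8}
$$
It remains to bound the cost of stopping early. If $\tau<N$, then $M_{\tau+1}>s$. Lemma 4 and the assumption on $s$ give
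$$
\tfrac83(1-q)K_{\tau+1}\ge(1-q)(1+3q)^2\ge1+3q.
$$
Lemma 3 then implies $0\le2\eta_1\tau^{3/4}\Delta_\tau\le W_\tau-q$. In particular $W_\tau\ge q$, so $W_\tau\le W_\tau^4/q^3$ and
$$
\Delta_\tau\mathbf 1\{\tau<N\}\le\frac1{2q^3\eta_1}\max_{t\le N}\frac{W_t^4}{t^{3/4}}.
$$
By the Burkholder–Davis–Gundy inequality, for $m\le N$,
$$
\mathbb E\max_{t\le m}W_t^4\le C\,\mathbb E\Big(\sum_{t\le m}(W_t-W_{t-1})^2\Big)^2\le\frac{Cm}N.
$$
Splitting the rounds into dyadic blocks, we obtain
$$
\mathbb E\max_{t\le N}\frac{W_t^4}{t^{3/4}}\le\frac CN\sum_{j\ge0:\,2^j\le N}2^{j/4}\le CN^{-3/4}.
$$
Together with (8) at $t=N$, this shows $\mathbb E\Delta_\tau\le Cq^{-4}N^{-1/2}$, which is the first bound. Finally,
$$
\mathrm{Reg}_T\le\sum_{t\le N}\mathbb E\Delta_t+T\,\mathbb E\Delta_\tau\le\frac{4\sqrt N}q+\frac{CT}{q^4\sqrt N},
$$
and $N\le T$ gives the second. ∎

*Proof of Corollaries 1 and 2.* For $s<1$, staying at the origin has regret at most $T$, which is enough. For $s\ge1$, we have $(s-2q)^2/(1+3q)^2\ge(1-10q)s^2$. So, Theorem 2 applies with $N=\min\{T,\lfloor e^{4(1-10q)s^2}\rfloor\}$, and it gives the first bound of Corollary 1. For the second, take $q=1/(20(1+s^2))$ and note that $\sqrt T\le Te^{-2s^2}$. For Corollary 2, take $q=\epsilon/10$. Both lower bounds come from Theorem 1. ∎

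Theorems 3 and 4 are proved in the Appendix.

## 6 Conclusion

We have characterized the trade-off between regret and movement for i.i.d. convex losses. With gradient feedback, optimal regret becomes possible at movement $\frac12\sqrt{\ln T}$. Increasing momentum reaches this threshold, while constant momentum needs $\Omega(\sqrt T)$.

Two finer questions remain. We have not determined the logarithmic factor in Theorem 4. We also do not know whether an algorithm that ignores the horizon can have movement $O(\sqrt{\ln T})$ and regret $O(\sqrt{T\ln\ln T})$, which Theorem 3 would allow.

## Appendix A. Proof of Theorem 3

Both appendices use the following facts. Let $P_\pm$ be the law of $t$ independent signs with mean $\pm\epsilon$, and let $P_0$ be the law with mean zero. Then $\mathrm{KL}(P_\pm\|P_0)\le t\epsilon^2$ and $\mathbb E_0(dP_\pm/dP_0)^2=(1+\epsilon^2)^t$. The Pinsker and Cauchy–Schwarz inequalities give, for any event $A$,
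$$
\mathrm{TV}(P_\pm,P_0)\le\epsilon\sqrt{t/2},\qquad P_0(A)\ge e^{-t\epsilon^2}P_\pm(A)^2. \tag{9}
$$
Adding independent randomness changes neither bound.

**Upper bound.** The points $w_t$ are those of FTRL with regularizers $\sqrt t\|w\|^2/2$. The standard FTRL bound (Orabona, 2019) gives
$$
\sum_{i\le t}\langle g_i,w_i-x^\star\rangle\le\frac{\sqrt t}2+\sum_{i\le t}\frac1{2\sqrt i}\le\frac32\sqrt t.
$$
By Cutkosky (2019, Theorem 1), $t\,(\mathbb Ef(x_t)-f^\star)$ is at most the expectation of the left side. Hence $\mathrm{Reg}_t\le3\sqrt t$. Also, $\|x_t-x_{t-1}\|=\|w_t-x_{t-1}\|/t\le2/t$.

**Lower bound.** Take $\mathcal X=[-1,1]$ and $\ell_t(x)=-b_tx$, with i.i.d. signs $b_t$. Fix a positive integer $m$ with $2\Lambda m\le T$, and set $n=\Lambda m$ and $\epsilon=24c/\sqrt n<1$.

Choose a sign $\sigma$ with $P_0(\sigma x_m\le0)\ge1/2$. By (9), $P_\sigma(\sigma x_m\le0)\ge3/8$. Under $P_\sigma$, the gap at $x$ is $\epsilon(1-\sigma x)$. So, the regret bound at time $2n$ provides a round $t\in(n,2n]$ with
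$$
\mathbb E_\sigma[1-\sigma x_t]\le\frac{c\sqrt{2n}}{\epsilon n}\le\frac1{16}.
$$
By Markov's inequality, the event $A=\{\sigma x_m\le0,\ \sigma x_t\ge1/2\}$ has $P_\sigma(A)\ge1/4$. By (9), $P_0(A)\ge e^{-1152c^2}/16$. On $A$, the learner moves at least $1/2$ between rounds $m$ and $2\Lambda m$. Summing over $m=1,2\Lambda,(2\Lambda)^2,\dots$ proves the claim under $P_0$. ∎

## Appendix B. Proof of Theorem 4

Set $t_0=1$ and $t_{j+1}=T^\alpha\sqrt{t_j}$. Then $t_j=T^{\alpha(2-2^{1-j})}$ and $t_{J+1}=T$. For large $T$, we have $t_{j+1}\ge4t_j$ for all $0\le j\le J$.

**Upper bound.** The case $J=0$ is trivial, so let $J\ge1$. Let $y_\lambda$ minimize $F_\lambda=f+\frac\lambda2\|\cdot\|^2$ on $\mathcal X$. For $\lambda>\lambda'>0$, adding the two strong convexity inequalities gives
$$
(\lambda+\lambda')\|y_{\lambda'}-y_\lambda\|^2\le(\lambda-\lambda')\big(\|y_{\lambda'}\|^2-\|y_\lambda\|^2\big).
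$$
So, for $\lambda_1\ge\dots\ge\lambda_J$, the squared steps of the path $0,y_{\lambda_1},\dots,y_{\lambda_J}$ sum to at most one. Its length is at most $\sqrt J$.

Let $\hat y$ minimize the empirical version of $F_\lambda$ on $n$ losses. By strong convexity, replacing one loss moves $\hat y$ by at most $2/(\lambda n)$. The expected difference between its true and empirical risks is therefore at most $2/(\lambda n)$ (Bousquet and Elisseeff, 2002). Hence $\mathbb EF_\lambda(\hat y)-F_\lambda(y_\lambda)\le2/(\lambda n)$, which implies
$$
\mathbb E\|\hat y-y_\lambda\|\le\frac2{\lambda\sqrt n},\qquad\mathbb Ef(\hat y)-f^\star\le\frac\lambda2+\frac2{\lambda n}. \tag{10}
$$
Now set
$$
\epsilon=\frac{s-\sqrt J}{4J},\qquad m=\Big\lceil\frac{2\ln T}{\epsilon^2}\Big\rceil,\qquad n_j=\Big\lfloor\frac{t_j}m\Big\rfloor,\qquad\lambda_j=\frac2{\epsilon\sqrt{n_j}}.
$$
After round $\lceil t_j\rceil$, for $j=1,\dots,J$, compute $\hat y$ with parameter $\lambda_j$ on $m$ disjoint groups of $n_j$ past losses, and move to their average $\bar y_j$. If a move would exceed the budget, stop moving for good.

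By (10) and Hoeffding's inequality applied to the $m$ distances,
$$
\Pr\big(\|\bar y_j-y_{\lambda_j}\|>2\epsilon\big)\le e^{-m\epsilon^2/2}\le1/T.
$$
So, except with probability $J/T$, the full path has length at most $\sqrt J+4\epsilon J=s$. The exceptional event adds at most $2J$ to the regret. The rounds at the origin cost at most $\lceil T^\alpha\rceil$. By (10) and convexity, the rounds at $\bar y_j$ cost $O_s(t_{j+1}\sqrt{\ln T/t_j})=O_s(T^\alpha\sqrt{\ln T})$.

**Lower bound.** Let $n=J+1$, $\delta=1/\sqrt n$ and $\gamma=(\sqrt n-s)/(4n)$. Draw independent uniform signs $\sigma_1,\dots,\sigma_n$. On the unit ball of $\mathbb R^n$, use the losses
$$
\ell_t(x)=\delta\sum_{i=1}^n|\langle e_i,x\rangle-\delta b_{t,i}|,
$$
where, given $\sigma$, the $b_{t,i}$ are independent signs with mean $\sigma_i\epsilon_i$, and $\epsilon_i=\gamma/\sqrt{t_{i-1}}$. The minimizer is $\delta\sigma$, and
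$$
f(x_t)-f^\star\ge\delta\sum_i\epsilon_i|x_{t,i}-\delta\sigma_i|.
$$
Let $\rho$ be the regret averaged over $\sigma$. For each $i$, some deterministic round $\tau_i\in(t_i/2,t_i]$ has expected gap at most $4\rho/t_i$. Since $\epsilon_it_i=\gamma T^\alpha$,
$$
\mathbb E[\sigma_ix_{\tau_i,i}]\ge\delta-\frac{4\rho}{\delta\gamma T^\alpha}.
$$
Set $\tau_0=1$. By (9), $\mathbb E[\sigma_ix_{\tau_{i-1},i}]\le\epsilon_i\sqrt{2t_{i-1}}\le2\gamma$. The rounds $\tau_i$ are increasing, so
$$
s\ge\sum_{i=1}^n\mathbb E\big[\sigma_i(x_{\tau_i,i}-x_{\tau_{i-1},i})\big]\ge\sqrt n-2n\gamma-\frac{4n\rho}{\delta\gamma T^\alpha}.
$$
Rearranging gives $\rho\ge(\sqrt n-s)^2\,T^\alpha/(32n^{5/2})$. ∎
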